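\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Fb}{\mathcal{F}^{\beta}}
\newcommand{\Or}{\Omega_{\mathrm{reg}}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title[The constrained gradient flow of a control system]
{Generic global existence of the constrained gradient flow
for bracket-generating control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

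\begin{abstract}
We study the gradient flow of the $L^2$-energy on the set $\Omega$ of the
controls that steer a smooth control-affine system to a given target (a point,
or a regular level set). This flow is not defined at singular controls. We
assume H\"ormander's condition at the starting point, and that bounded sets of
controls keep the state in compact sets. We prove that, for a residual set of
regular controls in $\Omega$, the flow exists for all times and never meets a
singular control. Nothing is assumed about the singular controls. For systems
without drift, and so for any two points of a complete sub-Riemannian manifold,
this invariant set is dense in $\Omega$ and homotopy equivalent to it. Starting
from this set, the gradient flows with an end-point cost of weight $\beta$
converge to the constrained flow, with error $O(1/\beta)$ on bounded time
intervals. The $L^2$ topology is sharp in the Sobolev scale: for every $m>0$ we
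exhibit a polynomial problem with drift in which an $H^m$-open set of data
reaches the singular controls in finite time. For $m\geq1$ this happens also in
the driftless Martinet system, with a curve as target.

\subsection*{Keywords} Gradient flow, optimal control, end-point constraint,
singular controls, sub-Riemannian geometry, penalization.
\end{abstract}

\maketitle

\section{Introduction}

Our object of study is a control-affine system
\begin{equation}\label{eq:sys}
\dot x=F^0(x)+\sum_{i=1}^k u^iF^i(x),\qquad x(0)=x_0,
\end{equation}
where $F^0,\dots,F^k$ are smooth vector fields on a manifold $M$. The case
$F^0=0$ is that of sub-Riemannian geometry, with $F^1,\dots,F^k$ as a
generating frame (see \cite{ABB}). The controls range in
$\U:=L^2([0,1],\R^k)$. We write $x_u$ for the trajectory of $u\in\U$, and
$P(u):=x_u(1)$ for its end-point. A cost $a:M\to\R_+$ and a weight $\beta>0$
define the functional
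\[
\Fb(u):=J(u)+\beta\,a(P(u)),\qquad J(u):=\tfrac12\|u\|_{L^2}^2,
\]
and its gradient flow equation
\begin{equation}\label{eq:pen}
\partial_tU^\beta_t=-\nabla\Fb(U^\beta_t).
\end{equation}
For driftless systems on $\R^n$, Scagliotti \cite{Sca} proved two results.
First, if $\beta$ is fixed and the data are real-analytic, the solutions of
\eqref{eq:pen} that start in $H^1$ converge to critical points of $\Fb$.
Second, as $\beta\to\infty$, the functionals $\Fb$ $\Gamma$-converge on the
balls of $\U$ to the restriction of $J$ to
\[
\Omega:=\{u\in\U:\ a(P(u))=0\}.
\]
When $a$ has a single zero, $\Omega$ describes the horizontal paths between two
points. It is natural to ask whether the limiting problem has a gradient flow
too, and whether the solutions of \eqref{eq:pen} converge to it.

The obstacle is the presence of \emph{singular controls}, at which the
linearized constraint is not onto. The remaining controls form a Hilbert
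manifold $\Or\subset\Omega$, on which the gradient flow of $J$ reads
\begin{equation}\label{eq:flow}
\partial_tU_t=-U_t+\Pi_{U_t}[U_t].
\end{equation}
Here $\Pi_u$ is the orthogonal projection onto the normal space at $u$. This is
the continuous-time form of the gradient projection method of optimal control
\cite{BD}. The right-hand side involves the inverse of the controllability
Gramian, and a solution may run into a singular control in finite time.

In the sub-Riemannian case, the classical theory applies if the target is a
regular value of $P$ \cite{BL}. One cannot count on reaching this situation by
moving the target, because some smooth end-point maps have no regular values at
all \cite{LRT} (see also \cite{WZ}). For singular $\Omega$, Agrachev, Boarotto
and Lerario \cite{ABL} pointed out that it is unclear what a gradient flow
should be. They replaced it with deformations of compact families, for generic
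structures of rank at least three.

We show that a small perturbation of the \emph{initial control} always removes
the obstacle. Our assumptions, listed in Section~\ref{sec:frame}, are that
bounded sets of controls keep the state in compact sets, that H\"ormander's
condition holds at $x_0$, and that $a=\frac12|g|^2$ near its zero set, with $g$
a submersion. The main result (Theorems~\ref{thm:global}, \ref{thm:size} and
\ref{thm:limit}) provides an explicit dense $G_\delta$ set $\U_*\subset\U$,
depending only on $k$, such that $\Omega_*:=\Omega\cap\U_*$ has the following
properties.
\begin{itemize}
\item It is a dense $G_\delta$ subset of $\Or$. The solutions of
\eqref{eq:flow} that start in $\Omega_*$ are defined for every $t\in\R$ and
stay in $\Omega_*$.
\item If $F^0=0$, it is dense in the whole of $\Omega$, and the inclusion
$\Omega_*\cap\{J<c\}\hookrightarrow\Omega\cap\{J<c\}$ is a homotopy equivalence
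for every $c\leq+\infty$.
\item For every $u_0\in\Omega_*$ and $T>0$, the solutions of \eqref{eq:pen} and
\eqref{eq:flow} issued from $u_0$ satisfy
\[
\sup_{0\leq t\leq T}\|U^\beta_t-U_t\|_{L^2}=O(1/\beta)
\qquad\text{as }\beta\to\infty.
\]
\end{itemize}
Neither the system nor the target has to be generic or analytic, and there is
no restriction on the step or on the singular controls. The result excludes
collisions in finite time. A trajectory may still approach a singular control
as $t\to\infty$, and this does happen in an example where the minimizer is
singular.

The proof exploits the difference between $\ell^1$ and $\ell^2$. We insert in
the initial control small copies of a fixed function $w$, of norms $\e_j$, on
disjoint intervals that shrink rapidly to $s=0$. As long as one copy is almost
intact, it bounds the Gramian from below. The unit normal vectors are then
uniformly bounded functions, so they hardly act on the next, much shorter,
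interval. Hence the flow has to destroy the copies one at a time, and it must
travel a distance comparable with $\sum\e_j$. Inserting them costs only
$(\sum\e_j^2)^{1/2}$.

The sections are arranged as follows.

In Section~\ref{sec:frame} we fix the assumptions and prove the lower bound
given by a single copy of $w$. The use of controls, and of loops, that are
non-singular for many systems at once is due to Sontag \cite{So}. Our estimate
rests on the Chen--Fliess expansion.

In Section~\ref{sec:barrier} we construct $\U_*$, and we show that no motion of
finite length in the normal and radial directions leads out of it. The idea
that an irregular initial datum keeps a gradient flow away from singular
controls comes from Gassiat and Suciu \cite{GS}, who studied the flow of
$a\circ P$ starting from white noise. Their datum lies outside $\U$, so no
displacement in $\U$ can remove its roughness. Our data belong to $\U$ and may
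be arbitrarily close to singular controls, so a different mechanism is needed.

In Section~\ref{sec:global} we deduce that \eqref{eq:flow} is globally
well-posed on $\Omega_*$. We then describe the size of this set and the
limiting points of the trajectories.

In Section~\ref{sec:limit} we let $\beta\to\infty$. Limits of this kind are
well known when the constraint is a non-degenerate manifold; see \cite{Ka} and,
for gradient flows with a small quadratic regularization, \cite{BPD}. Here the
non-degeneracy along the trajectory is proved rather than assumed.

In Section~\ref{sec:sharp} we show that the restrictions on the initial datum
are necessary. For systems with drift, generic global existence fails in $H^m$
for every $m>0$. Without drift it fails for $m\geq1$, which is the class of
data used in \cite{Sca}. In both examples the target is a curve. We also show
that, for a singular initial datum, the limit of \eqref{eq:pen} need not be a
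gradient flow of the $\Gamma$-limit. Thus the scheme of Sandier and Serfaty
\cite{SS} does not apply in general.

\subsection{General notations}
As in \cite{Sca}, $s\in[0,1]$ is the time of the control system and $t$ is the
time of the curves in $\U$. The symbol $\|\cdot\|$ without subscript is the
norm of $L^2$. Covectors and distances on $M$ are measured with an auxiliary
Riemannian metric. For every control $u$ we set $u^0\equiv1$. A \emph{word} is
a finite, possibly empty, sequence $\alpha=(\alpha_1,\dots,\alpha_l)$ in
$\{0,\dots,k\}$. We write $|\alpha|=l$ and
\[
F^i_\alpha:=[F^{\alpha_l},[\dots,[F^{\alpha_1},F^i]\dots]],
\qquad F^i_\emptyset:=F^i.
\]
The positive constants $c,C,c_R,C_R$ may change from line to line.

\section{Framework and preliminary results}\label{sec:frame}

The following assumptions are in force in Sections
\ref{sec:frame}--\ref{sec:limit}.
\begin{itemize}
\item[(A1)] For every $R>0$, the trajectories $x_u$ with $\|u\|\leq R$ are
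defined on $[0,1]$ and lie in a common compact set.
\item[(A2)] There exists an integer $r\geq1$ such that the vectors
$F^i_\alpha(x_0)$, with $1\leq i\leq k$ and $|\alpha|<r$, span $T_{x_0}M$.
\item[(A3)] The function $a:M\to\R_+$ is smooth. On a neighborhood of the
target $\D:=\{a=0\}$ we have $a=\frac12|g|^2$, where $g$ is a smooth submersion
with values in $\R^d$.
\end{itemize}
Condition (A1) holds for Lipschitz fields on $\R^n$, on compact manifolds, and
on complete sub-Riemannian manifolds. If $F^0=0$, then (A2) is the
bracket-generating condition at $x_0$. By the Morse lemma, (A3) holds if $a$
has a unique zero and its Hessian there is positive definite.

\subsection{The end-point map}
Given $u\in\U$ and $\lambda\in T^*_{P(u)}M$, let $\lambda(s)\in T^*_{x_u(s)}M$
be the pull-back of $\lambda$ by the flow of \eqref{eq:sys} from time $s$ to
time $1$. We define $h_{u,\lambda}\in\U$ by
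\[
h^i_{u,\lambda}(s):=\langle\lambda(s),F^i(x_u(s))\rangle,
\qquad i=1,\dots,k.
\]
The next lemma collects standard facts; see \cite[Chapter~8]{ABB}, and
\cite[Proposition~3]{ABL} for the last item. The drift is handled by treating
$u^0$ as a further control, frozen at the value $1$.

\begin{lemma}\label{lem:standard}
The map $P:\U\to M$ is smooth, and the following properties hold.
\begin{itemize}
\item[(i)] We have
$\langle\lambda,D_uP(v)\rangle=\langle h_{u,\lambda},v\rangle_{L^2}$ for every
$v\in\U$. For every smooth vector field $Y$ and a.e.\ $s$,
\begin{equation}\label{eq:bracket}
\frac{d}{ds}\langle\lambda(s),Y(x_u(s))\rangle
=\sum_{l=0}^ku^l(s)\,\langle\lambda(s),[F^l,Y](x_u(s))\rangle .
\end{equation}
\item[(ii)] If $\|u\|\leq R$, then
$c_R|\lambda|\leq|\lambda(s)|\leq C_R|\lambda|$ and
$\operatorname{dist}(x_u(s),x_0)\leq C_R\sqrt s$.
\item[(iii)] If $u_l\rightharpoonup u$ weakly, then $P(u_l)\to P(u)$ and, in a
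chart, $D_{u_l}P\to D_uP$ in the operator norm.
\end{itemize}
\end{lemma}

We introduce the normal space and the least singular value of $D_uP$:
\[
\N_u:=\{h_{u,\lambda}:\lambda\in T^*_{P(u)}M\}=(\ker D_uP)^\perp,
\qquad
\sigma(u):=\min_{|\lambda|=1}\|h_{u,\lambda}\|.
\]
The function $\sigma$ is continuous, and it is positive exactly where $D_uP$ is
onto. For $\|u\|\leq R$ we have $\|h_{u,\lambda}\|_{L^\infty}\leq
C_R|\lambda|$, and therefore
\begin{equation}\label{eq:sup}
\sigma(u)\,\|h\|_{L^\infty}\leq C_R\|h\|
\qquad\text{for every }h\in\N_u .
\end{equation}

\subsection{A lower bound from a short interval}
For $v\in\U$ we define the iterated integrals $S^\emptyset_v:=1$ and
\[
S_v^{(\alpha_1,\dots,\alpha_l)}(s):=
\int_0^sv^{\alpha_1}(s')\,S_v^{(\alpha_2,\dots,\alpha_l)}(s')\,ds'.
\]
Each map $v\mapsto S^\alpha_v$ is continuous from $\U$ to $C^0([0,1])$. We
first choose the control that will be copied.

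\begin{lemma}\label{lem:w}
There exists $w\in\U$, with $\|w\|=1$ and $w(1-s)=-w(s)$ for a.e.\ $s$, such
that the functions $S^\alpha_w$ are linearly independent.
\end{lemma}

\begin{proof}
Split $[0,\frac12]$ into measurable sets $A_0,\dots,A_k$, each of positive
measure in every subinterval. Such sets are obtained by placing, successively
in each rational interval, $k+1$ new disjoint nowhere dense compact sets of
positive measure. Put $w=0$ on $A_0$ and $w=c\,\mathbf e_i$ on $A_i$, extend
$w$ by antisymmetry, and choose $c>0$ so that $\|w\|=1$.

We show by induction on $l$ that a relation
$\sum_{|\alpha|\leq l}c_\alpha S^\alpha_w=0$ on $[0,\frac12]$ is trivial.
Evaluating at $s=0$ gives $c_\emptyset=0$. Differentiating gives
$f_0+\sum_{i\geq1}w^if_i=0$ a.e., where the functions
$f_i:=\sum_{|\alpha|<l}c_{(i,\alpha)}S^\alpha_w$ are continuous. Restricting to
$A_0$ we find $f_0\equiv0$ on $[0,\frac12]$, and then restricting to $A_i$ we
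find $f_i\equiv0$. The inductive hypothesis applies to each $f_i$.
\end{proof}

We fix $w$ once and for all. By continuity of the iterated integrals, there
exist $\kappa\in(0,\frac12]$ and $c_0>0$, depending only on $k$ and $r$, such
that
\begin{equation}\label{eq:indep}
\Big\|\sum_{|\alpha|<2r}c_\alpha S^\alpha_v\Big\|
\geq c_0\max_{|\alpha|<2r}|c_\alpha|
\qquad\text{whenever }\|v-w\|\leq2\kappa .
\end{equation}
For $j\geq1$ we set
\[
\tau_j:=2^{-j!},\qquad I_j:=[\tau_j,2\tau_j],\qquad
Z_ju(s):=\sqrt{\tau_j}\;u(\tau_j(1+s)).
\]
The intervals $I_j$ have disjoint interiors. The operator $Z_j:\U\to\U$
satisfies $\|Z_ju\|=\|u\|_{L^2(I_j)}$. Its adjoint $Z_j^*$ is an isometry onto
the controls supported in $I_j$, and $Z_jZ_j^*=\mathrm{Id}$.

A control that resembles a multiple of $w$ on one interval $I_j$ is
non-singular, whatever it does elsewhere.

\begin{lemma}\label{lem:lower}
For every $R\geq1$ there exists $j_R$ with the following property. If
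$j\geq j_R$, $\|u\|\leq R$, $\sqrt{\tau_j}\leq\e\leq R$ and
$\|Z_ju-\e w\|\leq2\kappa\e$, then $\sigma(u)\geq\tau_j^r$.
\end{lemma}

\begin{proof}
Write $\tau=\tau_j$ and $v=Z_ju/\e$, so that $\|v-w\|\leq2\kappa$ and
$\|v\|\leq2$. Put $\omega_0:=\tau$ and $\omega_l:=\e\sqrt\tau$ for
$1\leq l\leq k$. Then
\[
\tau\,u^l(\tau(1+s))=\omega_lv^l(s),\qquad
\tau\leq\omega_l\leq R\sqrt\tau,\qquad l=0,\dots,k.
\]
Let $\omega_\alpha$ be the product of the $\omega_l$ over the letters of
$\alpha$, and let $|\lambda|=1$. Iterating $2r$ times the integral form of
\eqref{eq:bracket} on $I_j$, we obtain
\[
h^i_{u,\lambda}(\tau(1+s))=\sum_{|\alpha|<2r}\omega_\alpha\,
\langle\lambda(\tau),F^i_\alpha(x_u(\tau))\rangle\,S^\alpha_v(s)+E^i(s).
\]
The remainder $E^i$ is a sum over the words of length $2r$. Each term is
$\omega_\alpha$ times an iterated integral of the bounded function
$\langle\lambda(\cdot),F^i_\alpha(x_u(\cdot))\rangle$ against components of
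$v$. Hence $|E^i|\leq C_R\tau^r$.

By (A2) and Lemma~\ref{lem:standard}(ii), if $j$ is large in terms of $R$, we
can find $i\geq1$ and a word $\alpha$ with $|\alpha|<r$ such that
$|\langle\lambda(\tau),F^i_\alpha(x_u(\tau))\rangle|\geq c_R$. For this word
$\omega_\alpha\geq\tau^{r-1}$. Thus \eqref{eq:indep} yields
\[
\|h_{u,\lambda}\|\geq\|h^i_{u,\lambda}\|_{L^2(I_j)}
\geq\sqrt\tau\,\big(c_0c_R\tau^{r-1}-C_R\tau^r\big).
\]
The right-hand side exceeds $\tau^r$ when $j$ is large.
\end{proof}

\section{Normal motions of finite length}\label{sec:barrier}

In this section we define the set of good initial data and prove the estimate
on which the rest of the paper depends. The target plays no role here.

\begin{defn}
Let $u\in\U$ and $\eta\in(0,\frac12]$. An \emph{$\eta$-barrier} for $u$ is a
finite family of positive numbers $(\e_j)_{j\in\I}$ such that
\[
\|Z_ju-\e_jw\|<\eta\,\e_j\qquad\text{for every }j\in\I.
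\]
Its \emph{height} is $\sum_{j\in\I}\e_j$. The barrier is \emph{$j_0$-reduced}
if $j\geq j_0$ and $\e_j\geq j^{-2}$ for every $j\in\I$. We denote by $\U_*$
the set of the controls that, for every $\eta$, have $\eta$-barriers of
arbitrarily large height.
\end{defn}

In any barrier $\e_j\leq2\|u\|$. Hence a barrier can be made $j_0$-reduced by
discarding some indices, and its height drops by at most $2j_0\|u\|+2$. It
follows that the elements of $\U_*$ have arbitrarily high $j_0$-reduced
$\eta$-barriers, for every $j_0$ and $\eta$.

\begin{lemma}\label{lem:Ustar}
The set $\U_*$ is a dense $G_\delta$ subset of $\U$. It is invariant under
multiplication by positive constants and under addition of bounded functions.
\end{lemma}

\begin{proof}
Having an $\eta$-barrier higher than a given number is an open condition.
Countably many such conditions define $\U_*$, so it is a $G_\delta$ set. The
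invariance under multiplication is clear. If $f\in L^\infty$, then
$\|Z_jf\|\leq\sqrt{\tau_j}\|f\|_{L^\infty}\leq\frac\eta2j^{-2}$ for
$j\geq j_0$, with $j_0$ large. So a $j_0$-reduced $\frac\eta2$-barrier for $u$
is an $\eta$-barrier for $u+f$. Finally, $\U_*$ contains
$w_*:=\sum_jj^{-1}Z_j^*w$, and therefore it contains the dense set
$w_*+L^\infty$.
\end{proof}

We consider $C^1$ curves in $\U$ that satisfy
\begin{equation}\label{eq:normal}
\partial_tU_t=-b(t)\,U_t+H_t,\qquad H_t\in\N_{U_t},
\end{equation}
for some continuous real function $b$. Both \eqref{eq:pen} and \eqref{eq:flow}
have this form. In the next result we bound only the vectors $H_t$. The
covectors that generate them may a priori be arbitrarily large.

\begin{proposition}\label{prop:key}
For every $L\geq1$ there exists $j_0$ with the following property. Let
$U:[0,T]\to\U$ satisfy \eqref{eq:normal} and
\[
\|U_0\|+\int_0^T\big(|b(t)|+\|H_t\|\big)\,dt\leq L.
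\]
If $U_0$ has a $j_0$-reduced $\kappa$-barrier $(\e_j)_{j\in\I}$ of height
greater than $2Le^L/\kappa$, then $\sigma(U_t)\geq\tau_{\max\I}^r$ for every
$t\in[0,T]$.
\end{proposition}

\begin{proof}
Put $B(t):=\int_0^tb$ and $W_t:=e^{B(t)}U_t$. Then $\partial_tW_t\in\N_{U_t}$,
the curve $W$ has length at most $Le^L$, and $\|U_t\|\leq R:=2Le^{2L}$. Let
$C_R$ be the constant of \eqref{eq:sup}. Since
$\sqrt{\tau_j}\,\tau_{j-1}^{-r}=2^{-(j-1)!\,(j/2-r)}$, we can choose
$j_0\geq\max\{2,j_R\}$ so that
\begin{equation}\label{eq:j0}
\sqrt{\tau_j}\leq\frac{e^{-L}}{j^2},\qquad
C_R\,Le^L\sqrt{\tau_j}\,\tau_{j-1}^{-r}\leq\frac{\kappa}{2j^2}
\qquad\text{for every }j\geq j_0 .
\end{equation}
For $j\in\I$ let $d_j(t):=\|Z_j(W_t-U_0)\|$. We claim that
\begin{align}
d_j(t)\leq\kappa\e_j\quad&\Longrightarrow\quad
\sigma(U_t)\geq\tau_j^r,\label{eq:first}\\
\sigma(U_\theta)\geq\tau_{j-1}^r\ \text{ for all }\theta\in[0,t)
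\quad&\Longrightarrow\quad d_j(t)\leq\tfrac12\kappa\e_j .\label{eq:second}
\end{align}
To prove \eqref{eq:first}, set $\e:=e^{-B(t)}\e_j$. Then
$\|Z_jU_t-\e w\|\leq2\kappa\e$. Moreover $\sqrt{\tau_j}\leq\e\leq R$, by
\eqref{eq:j0} and because $j^{-2}\leq\e_j\leq2L$. So Lemma~\ref{lem:lower}
applies. To prove \eqref{eq:second}, we use \eqref{eq:sup} and \eqref{eq:j0}:
\[
d_j(t)\leq\sqrt{\tau_j}\int_0^t\|\partial_\theta W_\theta\|_{L^\infty}\,d\theta
\leq C_R\sqrt{\tau_j}\,\tau_{j-1}^{-r}
\int_0^t\|\partial_\theta W_\theta\|\,d\theta
\leq\frac{\kappa}{2j^2}\leq\frac{\kappa\e_j}{2}.
\]

Write $\I=\{j_1<\dots<j_N\}$, and suppose that the conclusion fails. Then the
times
\[
t_0:=0,\qquad
t_l:=\inf\{t\in[0,T]:\ \sigma(U_t)<\tau_{j_l}^r\},\quad l=1,\dots,N,
\]
are well defined, and $t_0\leq t_1\leq\dots\leq t_N$. By \eqref{eq:first} and
the continuity of $d_{j_l}$, we have $d_{j_l}(t_l)\geq\kappa\e_{j_l}$. On the
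other hand, $d_{j_l}(t_{l-1})\leq\frac12\kappa\e_{j_l}$. This is trivial for
$l=1$. For $l\geq2$ it follows from \eqref{eq:second}, because
$\sigma(U_\theta)\geq\tau_{j_{l-1}}^r\geq\tau_{j_l-1}^r$ on $[0,t_{l-1})$.
Consequently
\[
Le^L\geq\sum_{l=1}^N\|W_{t_l}-W_{t_{l-1}}\|
\geq\sum_{l=1}^N\big(d_{j_l}(t_l)-d_{j_l}(t_{l-1})\big)
\geq\frac\kappa2\sum_{j\in\I}\e_j .
\]
This contradicts the assumption on the height.
\end{proof}

For the elements of $\U_*$ the proposition applies with every $L$.

\begin{theorem}\label{thm:complete}
Let us assume {\rm(A1)--(A2)}, and let $0<T\leq+\infty$. Let $U:[0,T)\to\U$
satisfy \eqref{eq:normal}, with $U_0\in\U_*$ and
\[
\int_0^T\big(|b(t)|+\|H_t\|\big)\,dt<+\infty.
\]
Then the strong limit $U_T:=\lim_{t\to T}U_t$ exists. Moreover
$\inf_{0\leq t\leq T}\sigma(U_t)>0$, and $U_t\in\U_*$ for every $t\in[0,T]$.
\end{theorem}

\begin{proof}
We keep the notation of the previous proof. The limit exists because $B$ has
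bounded variation and $W$ has finite length. We apply
Proposition~\ref{prop:key} on each $[0,T']\subset[0,T)$, with the same $L$ and
the same barrier. This gives $\sigma(U_t)\geq\delta>0$ on $[0,T)$, and then on
$[0,T]$ by continuity. From \eqref{eq:sup} we get
$\|W_t-U_0\|_{L^\infty}\leq C_RLe^L/\delta$ on $[0,T]$. Hence
$U_t=e^{-B(t)}W_t\in\U_*$ by Lemma~\ref{lem:Ustar}.
\end{proof}

In particular, taking a constant curve, we see that $\sigma>0$ on $\U_*$.

\begin{remark}
The path-lifting equation of Sussmann's continuation method \cite{Su,CJT} has
the form \eqref{eq:normal} with $b=0$. So a lift that starts in $\U_*$ can
cease to exist only by acquiring infinite length. We do not exclude this
possibility.
\end{remark}

\section{Constrained gradient flow: well-posedness and global definition}
\label{sec:global}

The set $\Omega=P^{-1}(\D)$ is closed. The map $Q:=g\circ P$ is defined on a
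neighborhood of it, and $\Omega=Q^{-1}(0)$. Let $\V$ be the open set where
$D_uQ$ is onto. We put $\Or:=\Omega\cap\V$, and we call \emph{singular} the
other elements of $\Omega$. Since $g$ is a submersion, every $u\in\Omega$ with
$\sigma(u)>0$ lies in $\Or$. In particular,
\[
\Omega_*:=\Omega\cap\U_*\subset\Or .
\]
The following objects depend smoothly on $u\in\V$:
\[
A_u:=D_uQ\,D_uQ^*,\quad K_u:=D_uQ^*A_u^{-1},\quad
\Pi_u:=K_u\,D_uQ,\quad X[u]:=-u+\Pi_u[u].
\]
The operator $\Pi_u$ is the orthogonal projection onto the range of $D_uQ^*$,
which is contained in $\N_u$. The field $X$ preserves $Q$, and on $\Or$ it is
the opposite of the Riemannian gradient of $J$. Hence \eqref{eq:flow} has a
unique maximal solution in $\Or$ through each point. This solution depends
continuously on the initial datum, and it satisfies
\begin{equation}\label{eq:energy}
\|\partial_tU_t\|\leq\|U_t\|,\qquad
\frac{d}{dt}J(U_t)=-\|\partial_tU_t\|^2 .
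\end{equation}

We can now prove the main result.

\begin{theorem}\label{thm:global}
Let us assume {\rm(A1)--(A3)}. For every $u_0\in\Omega_*$, the solution of
\eqref{eq:flow} with $U_0=u_0$ is defined for all $t\in\R$ and takes values in
$\Omega_*$. The maps $\Phi_t:u_0\mapsto U_t$ form a continuous one-parameter
group of homeomorphisms of $\Omega_*$.
\end{theorem}

\begin{proof}
Let the solution be defined on $[0,T)$ with $T<\infty$. It satisfies
\eqref{eq:normal} with $b=1$ and $H_t=\Pi_{U_t}[U_t]$. By \eqref{eq:energy},
$\|H_t\|\leq\|U_t\|\leq e^T\|u_0\|$. Theorem~\ref{thm:complete} shows that the
solution stays in $\U_*$ and converges to some $U_T\in\U_*$. Since $\Omega$ is
closed, $U_T\in\Omega_*\subset\Or$, and the solution continues past $T$. For
negative times we apply the same argument to $t\mapsto U_{-t}$, with $b=-1$.
The last assertion follows from uniqueness and continuous dependence.
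\end{proof}

Although $\Omega$ is a thin subset of $\U$, its intersection with $\U_*$ is
large for every target.

\begin{theorem}\label{thm:size}
Let us assume {\rm(A1)--(A3)}. Then $\Omega_*$ is a dense $G_\delta$ subset of
$\Or$. If $F^0=0$, it is dense in $\Omega$, and for every relatively open set
$\mathcal O\subset\Omega$ the inclusion
$\mathcal O\cap\Omega_*\hookrightarrow\mathcal O$ is a homotopy equivalence.
\end{theorem}

\begin{proof}
Let $u\in\Or$, and let $u_l\in\U_*$ converge to $u$. The map
$\nu\mapsto Q(u+D_uQ^*\nu)$ has the invertible differential $A_u$ at $0$. By
the implicit function theorem there are $\nu_l\to0$ such that
$u_l+D_uQ^*\nu_l\in\Omega$ for large $l$. The functions $D_uQ^*\nu_l$ are
bounded, so these controls belong to $\Omega_*$. Together with
Lemma~\ref{lem:Ustar}, this proves the first assertion.

Now let $F^0=0$. For $\vartheta\in[0,\frac12]$ we define the control
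$\mathcal C_\vartheta u$ to be $0$ on $[0,\vartheta]$, and
\[
\mathcal C_\vartheta u(s):=\frac1{1-\vartheta}\,
u\Big(\frac{s-\vartheta}{1-\vartheta}\Big)\qquad\text{for }s>\vartheta.
\]
We set $\Psi_0(u):=u$ and, for $\vartheta>0$,
\[
\Psi_\vartheta(u):=\mathcal C_\vartheta u+
\sum_{j\geq1}\frac1j\Big(1-\frac{2\tau_j}{\vartheta}\Big)_+Z_j^*w .
\]
The operators $\mathcal C_\vartheta$ are uniformly bounded and strongly
continuous in $\vartheta$. By dominated convergence, the series is continuous
in $\vartheta$ and tends to $0$ with $\vartheta$. So $\Psi$ is jointly
continuous.

The series is supported in $[0,\vartheta]$ and its coefficients are not
summable. Hence $\Psi_\vartheta(u)\in\U_*$ for $\vartheta>0$. By the
antisymmetry of $w$, each term drives the system along a path and back to the
starting point. Also, $\mathcal C_\vartheta u$ is a reparametrization of $u$.
Therefore $P(\Psi_\vartheta(u))=P(u)$: this holds for the partial sums, and it
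passes to the limit. Thus $\Psi_\vartheta(\Omega)\subset\Omega_*$ for
$\vartheta>0$, which gives the density.

Finally, with a partition of unity we choose a continuous function
$\vartheta:\mathcal O\to(0,\frac12]$ such that
$\Psi_{\theta\vartheta(u)}(u)\in\mathcal O$ for all $\theta\in[0,1]$. This
homotopy starts from the identity, preserves $\mathcal O\cap\Omega_*$, and at
$\theta=1$ maps $\mathcal O$ into $\mathcal O\cap\Omega_*$. Its final map is
therefore a homotopy inverse of the inclusion.
\end{proof}

\begin{remark}
On a finite horizon the good data fill balls whose radius does not depend on
the horizon. Let $F^0=0$, $u\in\Omega$, $\e\in(0,1]$ and $T>0$. Then there
exists $u'\in\Omega$ with $\|u'-u\|\leq2\e$ such that \eqref{eq:flow} is
solvable on $[0,T]$ from every $u_0\in\Omega$ with $\|u_0-u'\|<\kappa\e/2$.

Indeed, let $L:=(1+T)(\|u\|+3)+T$, and choose $N$ with
$\frac34\e\sqrt N>2Le^L/\kappa$. Take
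$u':=\mathcal C_\vartheta u+\e N^{-1/2}\sum_{j\in\I}Z_j^*w$, where $\vartheta$
is small and $\I$ consists of $N$ sufficiently large indices. At most $N/4$ of
them satisfy $\|Z_j(u_0-u')\|\geq\kappa\e N^{-1/2}$. The others form a
$\kappa$-barrier for $u_0$ to which Proposition~\ref{prop:key} applies.
\end{remark}

We conclude the section with the behavior as $t\to\infty$. The zeros of $X$ in
$\Or$ are normal extremal controls for the problem of minimizing $J$ on
$\Omega$, and the singular controls are the abnormal ones. The argument below
is the classical one, used in \cite{Sca} for $\Fb$; for its constrained version
see also \cite{Ru}.

\begin{proposition}\label{prop:omega}
Let us assume {\rm(A1)--(A3)}. Let $u_0\in\Omega_*$, and let $u_\infty$ be a
weak limiting point of $U_t=\Phi_t(u_0)$ as $t\to+\infty$. Then
$u_\infty\in\Omega$. If $u_\infty$ is not singular, then it is a strong
limiting point and $X[u_\infty]=0$. If in addition $M=\R^n$ and
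$F^0,\dots,F^k,g$ are real-analytic, then $(U_t)_{t\geq0}$ has finite length
and converges to $u_\infty$.
\end{proposition}

\begin{proof}
Let $U_{t_l}\rightharpoonup u_\infty$. Lemma~\ref{lem:standard}(iii) gives
$u_\infty\in\Omega$. By \eqref{eq:energy}, $\|\partial_tU_t\|^2$ is integrable
on $[0,\infty)$. So there are $t_l'\in[t_l,t_l+1]$ such that
$X[U_{t_l'}]\to0$ and $\|U_{t_l'}-U_{t_l}\|\to0$. If $u_\infty\in\Or$, then
$\Pi_{U_{t_l'}}$ converges in norm to the finite-rank operator
$\Pi_{u_\infty}$. Hence
$U_{t'_l}=\Pi_{U_{t_l'}}[U_{t_l'}]-X[U_{t_l'}]$ converges strongly, and
$X[u_\infty]=0$.

In the analytic case $P$ is analytic, by the analytic implicit function theorem
applied to \eqref{eq:sys} in $H^1([0,1],\R^n)$. Consider
$\mathcal L(u,\nu):=J(u)-\nu\cdot Q(u)$, and let
$\nu(u):=A_u^{-1}D_uQ(u)$. For $u\in\Or$ we have $\mathcal L(u,\nu(u))=J(u)$
and $\nabla\mathcal L(u,\nu(u))=(-X[u],0)$. By Lemma~\ref{lem:standard}(iii),
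the map $u\mapsto D_uQ^*\nu$ sends small balls to pre-compact sets, so its
differential is compact. Thus the Hessian of $\mathcal L$ is a compact
perturbation of the identity.

The \L ojasiewicz--Simon inequality holds at every critical point of an
analytic functional on a Hilbert space with such a Hessian
\cite[Corollary~3.11]{Ch}. It provides $\gamma\in(1,2]$ such that
\[
|J(u)-J(u_\infty)|\leq C\|X[u]\|^\gamma
\]
for $u\in\Omega$ in a ball centered at $u_\infty$. If the solution is not
stationary, then $J(U_t)$ decreases strictly to $J(u_\infty)$. While $U_t$ is
in this ball,
\[
-\frac{d}{dt}\big(J(U_t)-J(u_\infty)\big)^{1-1/\gamma}
\geq c\,\|\partial_tU_t\|.
\]
Integrating from $t_l'$, with $l$ large, we see that the trajectory does not
leave the ball and has finite length.
\end{proof}

\section{Convergence of the penalized gradient flows}\label{sec:limit}

The solutions of \eqref{eq:pen} exist for all $t\geq0$. Indeed, $\nabla\Fb$ is
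smooth, and the bound $\int\|\partial_tU^\beta_t\|^2dt\leq\Fb(U^\beta_0)$ gives
a strong limit at every finite time. We now compare these solutions with the
flow $\Phi$.

\begin{theorem}\label{thm:limit}
Let us assume {\rm(A1)--(A3)}. For every compact set
$\mathcal K\subset\Omega_*$ and every $T>0$ there exist $C,\delta_0>0$ with the
following property. If $u_0\in\mathcal K$ and $U^\beta$ is a solution of
\eqref{eq:pen} with $\|U^\beta_0-u_0\|+\beta^{-1}\leq\delta_0$, then
\begin{equation}\label{eq:rate}
\sup_{0\leq t\leq T}\|U^\beta_t-\Phi_t(u_0)\|
\leq C\Big(\|U_0^\beta-u_0\|+\frac1\beta\Big).
\end{equation}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:global}, the set
$\{\Phi_t(u):0\leq t\leq T,\ u\in\mathcal K\}$ is a compact subset of $\V$. We
can therefore choose $\rho\in(0,1]$ such that its closed $\rho$-neighborhood
lies in $\V$, and such that on this neighborhood $A_u\geq c\,\mathrm{Id}$ and
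the maps $DQ$, $K$, $DK$, $DX$ are bounded.

Write $V_t:=U^\beta_t$, $U_t:=\Phi_t(u_0)$ and $\delta:=\|V_0-u_0\|$, and
suppose that $\delta<\rho$. Let $[0,T']\subset[0,T]$ be the largest interval on
which $\|V_t-U_t\|\leq\rho$. On this interval, with $q(t):=Q(V_t)$, we have
\begin{equation}\label{eq:q}
\partial_tV_t=-V_t-\beta\,D_{V_t}Q^*q,\qquad
\dot q=-D_{V_t}Q(V_t)-\beta A_{V_t}q .
\end{equation}
The second equation gives $\frac12\frac{d}{dt}|q|^2\leq C|q|-c\beta|q|^2$.
Since $|q(0)|\leq C\delta$, we obtain
\begin{equation}\label{eq:qbound}
|q(t)|\leq C\big(\delta e^{-c\beta t}+\beta^{-1}\big).
\end{equation}
Applying $K_{V_t}$ to the second equation in \eqref{eq:q}, we can rewrite the
first one as
\[
\partial_tV_t=X[V_t]+K_{V_t}\dot q .
\]
We integrate the last term by parts. Using
$\|\partial_tV_t\|\leq C(1+\beta|q|)$ and \eqref{eq:qbound}, we find
\[
\Big\|\int_0^tK_{V_\theta}\dot q\,d\theta\Big\|
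\leq C\sup_{[0,t]}|q|+C\int_0^t(1+\beta|q|)\,|q|\,d\theta
\leq C(\delta+\beta^{-1}).
\]
The field $X$ is uniformly Lipschitz on the balls of radius $\rho$ centered at
the points $U_t$. Hence
\[
\|V_t-U_t\|\leq C(\delta+\beta^{-1})+C\int_0^t\|V_\theta-U_\theta\|\,d\theta ,
\]
and Gr\"onwall's lemma gives \eqref{eq:rate} on $[0,T']$. If $\delta_0$ is
small, this bound is less than $\rho$, and so $T'=T$.
\end{proof}

If the initial control misses the target, the solution of \eqref{eq:pen} first
follows the gradient flow of $a\circ P$, on the time scale $1/\beta$. We can
treat this case provided that the first stage has finite length.

\begin{corollary}
Let us assume {\rm(A1)--(A3)}, and that $a$ has no critical point outside $\D$.
Let $u_0\in\U_*$, and suppose that the solution of
$\partial_tV_t=-\nabla(a\circ P)(V_t)$ with $V_0=u_0$ has finite length. Then
its limit $u_1$ belongs to $\Omega_*$. Moreover, the solutions of
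\eqref{eq:pen} with $U^\beta_0=u_0$ converge to $\Phi_t(u_1)$ as
$\beta\to\infty$, uniformly for $t$ in compact subsets of $(0,+\infty)$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:complete}, with $b=0$, gives $u_1\in\U_*$ and
$\sigma(u_1)>0$. As $u_1$ is a critical point of $a\circ P$, the point $P(u_1)$
is critical for $a$. So $u_1\in\Omega_*$. For fixed $\theta>0$, continuous
dependence on the parameter $1/\beta$ gives
$U^\beta_{\theta/\beta}\to V_\theta$. We take $\theta$ large and apply
Theorem~\ref{thm:limit} from the time $\theta/\beta$ on. For $0<t_0<T$ this
yields
\[
\limsup_{\beta\to\infty}\ \sup_{t_0\leq t\leq T}
\|U^\beta_t-\Phi_t(u_1)\|\leq C\|V_\theta-u_1\|,
\]
with $C$ independent of $\theta$. It remains to let $\theta\to\infty$.
\end{proof}

\section{Sharpness of the results}\label{sec:sharp}

One might think that generic trajectories miss the singular controls just
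because these have infinite codimension. The examples of this section show that
this is not the reason. In them the singular controls have infinite
codimension, and yet they are reached from open sets of Sobolev data.

Given $\iota\in\{0,1\}$ and an odd integer $N\geq3$, we consider on $\R^3$ the
system with control $u=(p,v)$
\begin{equation}\label{eq:example}
\dot x=p,\qquad\dot y=v,\qquad\dot z=x^2v^\iota,
\end{equation}
starting from the origin. We take $a=\frac12|g|^2$ with
$g:=\big(x,\ z-(y-1)^N\big)$. For $\iota=0$ the system has the drift
$x^2\partial_z$, and for $\iota=1$ it is the Martinet system. In both cases
(A1)--(A3) hold.

Put $\mu:=y(1)-1$. Then $\Omega$ is defined by
\[
\int_0^1p\,ds=0,\qquad\int_0^1x^2v^\iota\,ds=\mu^N .
\]
The range of $D_uQ^*$ is spanned by the orthogonal vectors $(1,0)$ and
$\mathbf n=(\mathbf n_1,\mathbf n_2)$. Here $\mathbf n_1$ is the primitive of
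$-2xv^\iota$ with zero mean, and $\mathbf n_2=\iota x^2-N\mu^{N-1}$. It follows
that $u\in\Omega$ is singular if and only if $p=0$. On $\Omega$ we have
\[
\langle p,\mathbf n_1\rangle_{L^2}=2\mu^N,\qquad
\langle v,\mathbf n_2\rangle_{L^2}=\iota\mu^N-N(1+\mu)\mu^{N-1}.
\]
Hence \eqref{eq:flow} becomes
\begin{equation}\label{eq:exflow}
\partial_tp=-p-\Lambda\mathbf n_1,\qquad
\partial_tv=-v-\iota\Lambda x^2+N\Lambda\mu^{N-1},
\end{equation}
where $\Lambda:=\mu^{N-1}\big(N+(N-2-\iota)\mu\big)/\|\mathbf n\|^2$. This
quantity is positive when $\mu>0$. Since $2\mu^N\leq\|p\|\,\|\mathbf n\|$, we
also have
\begin{equation}\label{eq:force}
N\Lambda\mu^{N-1}\leq\frac{N^2\|p\|^2}{2\mu^2}
\qquad\text{if }0<\mu\leq1 .
\end{equation}

\begin{theorem}\label{thm:crash}
Let us assume that one of the following conditions holds:
\begin{itemize}
\item[(i)] $\iota=0$, $m>0$ and $N\geq2+2/\min\{m,1\}$;
\item[(ii)] $\iota=1$, $m\geq1$ and $N=7$.
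\end{itemize}
Then $\Or\cap H^m$ has a non-empty subset, open in the $H^m$ topology, from
which every solution of \eqref{eq:flow} converges in $L^2$ to a singular
control in finite time.
\end{theorem}

\begin{proof}
By \eqref{eq:energy}, a maximal solution with finite lifespan has a strong
limit in $\Omega$, and this limit must be singular. So it is enough to bound
the lifespan. The open sets below contain smooth controls, namely
$p=c\cos\pi s$ with $c\neq0$ small and $v$ a suitable constant close to $1$.
Hence we may suppose that $m\leq1$.

(i) We expand $p=\sum_{l\geq1}p_l\sqrt2\cos(\pi ls)$ and set
$|p|_m^2:=\sum_l(\pi l)^{2m}p_l^2$. On functions with zero mean this norm is
equivalent to that of $H^m$. We take the initial data with
\[
0<|p|_m<\e:=N^{-2},\qquad\mu<\tfrac12 .
\]
On $\Or$ we have $\mu^N=\|x\|^2=\sum_l(\pi l)^{-2}p_l^2>0$. The coefficients of
$\mathbf n_1$ are $2(\pi l)^{-2}p_l$. By \eqref{eq:exflow}, each $|p_l|$ is
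then non-increasing in $t$. As long as $\mu\leq1$, H\"older's inequality gives
\[
\|p\|^2\leq\|x\|^{\frac{2m}{1+m}}\,|p|_m^{\frac2{1+m}}
\leq\mu^{\frac{Nm}{1+m}}\,\e\leq\e\mu^2 .
\]
We integrate in $s$ the second equation of \eqref{eq:exflow} and use
\eqref{eq:force}. This yields $\frac{d}{dt}\mu\leq-1+\frac12$. Since $\mu$ has
to remain positive, the lifespan is less than $1$.

(ii) We denote by a prime the derivative in $s$, and we take the initial data
$(p_0,v_0)\in\Omega\cap H^1$ with
\[
0<\|p_0'\|<\e:=10^{-3},\qquad\|v_0-1\|_{C^0}<\tfrac12 .
\]
Suppose that the solution is defined on $[0,\frac12]$. The map
$u\mapsto\Lambda\mathbf n$ is continuous from $\Or$ to $H^1$. So, by variation
of constants, the solution is a $C^1$ curve in $H^1$. Let
$[0,T']\subset[0,\frac12]$ be the largest interval on which
$\frac14\leq v\leq2$ for all $s$. On this interval $0<\mu\leq1$, because
$p\neq0$.

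Consider $E(t):=\int_0^1(p')^2/v\,ds$. We have
$\partial_tp'=-p'+2\Lambda xv$. Moreover $\int_0^1xp'\,ds=-\|p\|^2$ and
$\|x\|_{C^0}\leq\|p\|$, since $x(0)=x(1)=0$. Using also the equation for $v$,
we get
\[
\frac{dE}{dt}
=-E-4\Lambda\|p\|^2+\Lambda\int_0^1\frac{(p')^2}{v^2}\,(x^2-7\mu^6)\,ds
\leq-4\Lambda\|p\|^2(1-E).
\]
As $E(0)\leq2\e^2\leq\frac12$, it follows that on $[0,T']$
\[
\|p'\|^2\leq2E\leq4\e^2,\qquad
\int_0^{T'}\Lambda\|x\|_{C^0}^2\,dt\leq\e^2 .
\]
From $v\geq\frac14$ we get $\|x\|^2\leq4\mu^7$, and therefore
$\|p\|^2\leq\|x\|\,\|p'\|\leq4\e\mu^2$. By \eqref{eq:force},
$7\Lambda\mu^6\leq98\e<\frac1{10}$. The equation for $v$ now gives, for all
$s$,
\[
e^{-t}v_0-\e^2\leq v_t\leq e^{-t}v_0+\frac t{10},\qquad t\in[0,T'].
\]
Thus $0.3<v_t<1.6$, which forces $T'=\frac12$. At that time
$1+\mu\leq\frac32e^{-1/2}+\frac1{20}<1$. This contradicts $\mu>0$.
\end{proof}

\begin{remark}\label{rmk:abn}
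For $\iota=0$ we have $\mu\geq0$ on $\Omega$, so the unique minimizer of $J$ is
the singular control $(0,1)$. By \eqref{eq:exflow}, both $\|p\|$ and
$\|v-1-\mu\|$ decay at least like $e^{-t}$, and $\mu^N\leq\|p\|^2$. Hence every
trajectory in $\Omega_*$ converges to this singular minimizer as
$t\to+\infty$, without ever reaching it.
\end{remark}

Next we show that, outside $\Omega_*$, the limit of the gradient flows need not
be a gradient flow of the $\Gamma$-limit. A curve of maximal slope in the sense
of \cite{AGS} cannot rest at a point where the local slope is positive.

\begin{proposition}
Let $\iota=1$, $N=7$ and $\bar u:=(0,1)\in\Omega$. As $\beta\to\infty$, the
solutions of \eqref{eq:pen} issued from $\bar u$ converge to the constant curve
$\bar u$, uniformly on $[0,+\infty)$. However,
\[
\limsup_{\Omega\ni u\to\bar u}\frac{J(\bar u)-J(u)}{\|u-\bar u\|}\geq1 .
\]
\end{proposition}

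\begin{proof}
At the constant control $(0,1+\mu)$ the gradient of $\Fb$ is the constant
$(0,1+\mu+7\beta\mu^{13})$. So the solution stays in this family of controls.
The inequality $\frac\beta2\mu^{14}\leq\Fb(\bar u)=\frac12$ then proves the
first assertion.

Let $\tilde u$ be a bounded control for which $(x,y)$ runs once clockwise
around the unit square $[0,1]^2$, so that $\int x^2dy=-1$. For small $\e>0$ put
$\delta:=\e^{7/3}$. Define $u_\e(s):=\tilde u(s/\delta)$ on $[0,\delta]$, and
$u_\e:=(0,\frac{1-\e}{1-\delta})$ on $(\delta,1]$. The end-point of $u_\e$ is
$(0,1-\e,-\e^7)$, so $u_\e\in\Omega$. Finally,
$\|u_\e-\bar u\|^2=\e^2+O(\delta)$ and
$J(u_\e)=\frac12(1-\e)^2+O(\delta)$.
\end{proof}

The last example has a single point as target.

\begin{proposition}
There are a Carnot group of step two and two of its points for which a smooth
solution of \eqref{eq:flow} reaches a singular control in finite time, and
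$\Phi_1$ has no continuous extension to $\Omega$.
\end{proposition}

\begin{proof}
On $\R^2\times\R^2\times\R^2$, with controls $p,q\in\R^2$, consider the system
\[
\dot\xi=p,\qquad\dot\zeta=q,\qquad\dot z_1=\xi_1q_1,\qquad
\dot z_2=(\xi_2-\xi_1)(q_2-q_1).
\]
We steer the origin to the point $\xi=\zeta=0$,
$z=(\frac{\sqrt2}{4\pi},0)$. Consider the four-dimensional space of the
controls $p=A\cos2\pi s$, $q=B\sin2\pi s$, with $A,B\in\R^2$. Such a control
belongs to $\Omega$ if and only if
\[
A_1B_1=\sqrt2,\qquad(A_2-A_1)(B_2-B_1)=0 .
\]
The gradients of $\xi(1)$ and $\zeta(1)$ span the constant controls. Modulo
constants, the gradients of $z_1(1)$ and $z_2(1)$ lie in our four-dimensional
space. Hence this space is invariant, and \eqref{eq:flow} reduces to the
gradient flow of $\frac12(|A|^2+|B|^2)$ on the surface above. The singular
controls in it are those where both factors of the second equation vanish. Let
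$\bar u$ be the one with $A=(1,1)$, $B=(\sqrt2,\sqrt2)$.

On the branch $A_2=A_1$ the variable $B_2$ is free, and
$(A_1,B_1)=(1,\sqrt2)$ minimizes $2A_1^2+B_1^2$ on the hyperbola. So $A=(1,1)$,
$B=(\sqrt2,be^{-t})$ is a solution. It reaches $\bar u$ in finite time if
$b>\sqrt2$, and it exists for all $t\geq0$ if $0<b<\sqrt2$.

On the branch $B_2=B_1$ we start from $A=(1,b')$, $B=(\sqrt2,\sqrt2)$, with
$0<b'<1$. Then $A_2=b'e^{-t}$, while $A_1$ increases towards $\sqrt2$, where
$A_1^2+2B_1^2$ is minimal. This solution also exists for all $t\geq0$.

As $b\uparrow\sqrt2$ and $b'\uparrow1$, both initial data tend to $\bar u$. At
$t=1$ the two values of $A_2$ differ by at least $1-e^{-1}$. By
Theorem~\ref{thm:size} and continuous dependence in $\Or$, both solutions are
approximated on $[0,1]$ by trajectories in $\Omega_*$. Hence $\Phi_1$ has no
limit at $\bar u$.
\end{proof}

\section*{Conclusions}

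Under (A1)--(A3), the energy has a classical gradient flow, defined for all
times, on a residual set of the regular controls that reach the target. On
bounded time intervals, this flow is the limit of the penalized flows of
\cite{Sca}. In the sub-Riemannian case its domain is dense in $\Omega$ and has
the homotopy type of $\Omega$ on every open sublevel of the energy, whatever
the abnormal curves are. The examples show that the statement is specific to
the $L^2$ topology, and that the flow does not extend continuously to all of
$\Omega$ in general.

Two questions are left open. For systems without drift, we do not know whether
generic global existence holds in $H^m$ for some $0<m<1$. Moreover,
Proposition~\ref{prop:omega} shows only that the limiting points are extremals.
It would be interesting to know whether the singular controls approached by
generic trajectories satisfy the second-order necessary conditions for
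optimality.

\end{document}
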